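\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[a4paper,margin=0.9in]{geometry}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\Hc}{\mathcal H}
\newcommand{\E}{\mathcal E}
\newcommand{\Dom}{\operatorname{Dom}}
\newcommand{\interior}{\operatorname{int}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Tstop}{T_{\mathrm{stop}}}

\title{Dry Friction with Implicit Hessian-Driven Damping:\\
A Short Proof of Convergence and Finite-Time Stabilization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider, in a real Hilbert space, the inclusion
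\[
\ddot x+\gamma\dot x+\partial\phi(\dot x)+\nabla f(x+\beta\dot x)\ni0,
\]
where $f$ is smooth and bounded below and $\phi$ is a dry-friction potential.
Adly proved that the Cauchy problem is globally well posed, that each
trajectory has finite length and tends to a point $x_\infty$ with
$-\nabla f(x_\infty)\in\partial\phi(0)$, and that it stops in finite time if
this force is interior to $\partial\phi(0)$. We give a shorter proof. One
truncation yields both existence and uniqueness, and a time average of the
subgradient inequality identifies the limit. The proof treats all
$\beta\ge0$ together and also covers $\gamma=0$. We then give short proofs of
Adly's $O(\beta^2)$ comparison with explicit Hessian-driven damping, without
his lower bound on the Hessian, and of the finite convergence of his proximal
algorithm.
\end{abstract}

\section{Introduction}

Dry friction can bring an inertial system to rest in finite time. It is
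described by a convex potential $\phi$ of the velocity such that
$\partial\phi(0)$ contains a ball around the origin. Adly, Attouch and Cabot
\cite{AAC} proved finite-time stabilization for
$\ddot x+\partial\phi(\dot x)+\nabla f(x)\ni0$ in $\R^n$ when the limiting
force is interior to $\partial\phi(0)$. Adly and Attouch \cite{AA} worked in
Hilbert spaces and added the explicit Hessian term
$\beta\nabla^2f(x)\dot x$. For general damping potentials, Attouch, Bo\c t
and Csetnek \cite{ABC} obtained global solutions by Moreau--Yosida
regularization. In these results $\phi$ is finite and the gradient is taken
at $x$.

The shifted gradient $\nabla f(x+\beta\dot x)$, known as implicit
Hessian-driven damping, is due to Alecsa, L\'aszl\'o and Pin\c ta \cite{ALP}.
Adly \cite{Adly} combined it with dry friction for nonconvex $f$ and
extended-valued $\phi$. The first result announced in his paper consists of
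global well-posedness with an energy identity, strong convergence to an
equilibrium, and finite-time stabilization with an explicit bound
\cite[Theorems~2.6, 2.9 and~2.12]{Adly}. We call this the main theorem. We
know of no proof in this generality other than the one in \cite{Adly}.

We prove the main theorem in full, as Theorems~\ref{thm:wp},
\ref{thm:limit} and~\ref{thm:stop}. The simplification comes from using
throughout that the power $\ip{\xi}{\dot x}$ of the friction force
$\xi\in\partial\phi(\dot x)$ is integrable over the whole life of the
trajectory.

The largest gain is in the identification of the limit. The proof in
\cite{Adly} separates $\beta>0$ from $\beta=0$ and uses an acceleration
estimate in the first case. In both cases it inverts
$\gamma\,\mathrm{Id}+\partial\phi$, by the sum and surjectivity theorems for
maximally monotone operators. It then compares the velocity with a stationary
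one, through a regularized norm and a convolution estimate. We use none of
these steps. The kinetic energy has an integrable derivative, so the velocity
tends to zero, and integrating the subgradient inequality over $[t,t+1]$
gives the equilibrium condition. Strong monotonicity plays no role, so the
hypothesis $\gamma>0$ can be dropped.

The existence proof also shortens. The a priori bound used in \cite{Adly}
grows with the time horizon. This calls for a family of truncated problems, a
compatibility argument and a separate proof of uniqueness. The length
estimate gives a bound independent of time, and then one truncation suffices.

We also treat the two other results announced in \cite{Adly}. The comparison
of the implicit and explicit models rests there on a preliminary localization
of the stopping times \cite[Proposition~3.7]{Adly}. This becomes unnecessary
if the trajectories are first compared on the whole half-line. For the
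proximal algorithm the gain is smaller: the Cauchy--Schwarz inequality
replaces the study of a Lyapunov matrix.

Several ingredients are borrowed. The continuous and discrete energies and
their derivation, truncation by projection, the Taylor--Gronwall comparison,
and the idea of evaluating one velocity at the stopping time of the other all
appear in \cite{Adly}. So do the speed inequalities, whose continuous form
goes back to \cite{AAC}. Averaging a variational inequality in time is a
classical device for monotone evolution equations. Beyond elementary
analysis, we assume only two facts from Brezis's book \cite{Brezis}, both of
which are also assumed in \cite{Adly}.

Section~\ref{sec:cont} contains the entire proof of the main theorem.
Sections~\ref{sec:comp} and~\ref{sec:disc} deal with the comparison and the
algorithm.

\section{The Continuous Dynamics}\label{sec:cont}

\subsection{Setting and Strong Solutions}

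Let $\Hc$ be a real Hilbert space and $\B$ its closed unit ball. We fix
$\beta\ge0$ and $\gamma\ge0$. The following assumption is in force throughout
the paper.

\begin{assumption}
The function $f\in C^1(\Hc)$ is bounded below, and $\nabla f$ is Lipschitz on
bounded sets. The function $\phi:\Hc\to[0,+\infty]$ is convex and lower
semicontinuous, $\phi(0)=0$, and $r\B\subseteq\partial\phi(0)$ for some
$r>0$.
\end{assumption}

The subgradient inequalities at $v$ and at $0$ give
\begin{equation}\label{eq:sharp}
\ip{\xi}{v}\ge\phi(v)\ge r\norm v\qquad\text{whenever }\xi\in\partial\phi(v).
\end{equation}

Fix $z_0=(x_0,v_0)\in\Hc\times\Dom(\partial\phi)$. If $\phi$ is finite and
continuous, this allows every $v_0\in\Hc$. Given a continuous force
$F:\Hc\times\Hc\to\Hc$, consider the following problem for $z=(x,v)$:
\begin{equation}\tag{S$_F$}\label{eq:S}
\dot x=v,\qquad \dot v+\gamma v+\xi=q,\qquad \xi\in\partial\phi(v),\qquad
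q=F(z),\qquad z(0)=z_0.
\end{equation}
A \emph{strong solution} on $[0,T]$ has $x,v\in W^{1,2}(0,T;\Hc)$ and
$\xi\in L^2(0,T;\Hc)$, and satisfies the equations almost everywhere. All
solutions below are strong. The \emph{stopping time} $\Tstop\in[0,+\infty]$
of a global solution is the infimum of the $T\ge0$ such that $v=0$ on
$[T,+\infty[$. Pairing the equation with $v$ gives the kinetic energy balance
\begin{equation}\label{eq:kin}
\frac12\frac{d}{dt}\norm v^2+\gamma\norm v^2+\ip{\xi}{v}=\ip qv .
\end{equation}

The two facts taken from \cite[Chapter~III]{Brezis} are the following. Let
$X$ be a Hilbert space and $\Phi:X\to\R\cup\{+\infty\}$ a proper lower
semicontinuous convex function.
\begin{itemize}
\item[(B1)] If $G:X\to X$ is Lipschitz and $u_0\in\Dom(\partial\Phi)$, then
$\dot u+\partial\Phi(u)\ni G(u)$, $u(0)=u_0$, has a global solution which is
Lipschitz on bounded intervals. On each $[0,T]$ it is the only solution in
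$W^{1,2}(0,T;X)$.
\item[(B2)] If $u\in W^{1,2}(0,T;X)$, $\eta\in L^2(0,T;X)$ and
$\eta\in\partial\Phi(u)$ almost everywhere, then $\Phi\circ u$ is absolutely
continuous on $[0,T]$, with derivative $\ip{\eta}{\dot u}$.
\end{itemize}
When $F$ is globally Lipschitz, (B1) applies to \eqref{eq:S} with
$\Phi(x,v)=\phi(v)$ and $G(x,v)=(v,F(x,v)-\gamma v)$.

The implicit Hessian-driven system, denoted by (IH), is \eqref{eq:S} with
$F(x,v)=-\nabla f(x+\beta v)$.

\subsection{Energy Dissipation and Well-Posedness}

For a solution of (IH), set $y=x+\beta v$ and consider Adly's energy
\[
\E=f(y)-\inf f+\frac{1+\beta\gamma}{2}\norm v^2+\beta\phi(v)\ \ge0 .
\]
Its initial value $\E(0)$ is finite and is determined by $z_0$.

\begin{theorem}\label{thm:wp}
System \textup{(IH)} has a unique global strong solution. The curve $x$ is
$C^1$, and $\dot v$ and $\xi$ are essentially bounded on bounded intervals.
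Almost everywhere,
\begin{equation}\label{eq:energy}
\dot\E+\beta\norm{\dot v}^2+\gamma\norm v^2+\ip{\xi}{v}=0,
\end{equation}
and for every $T>0$,
\begin{equation}\label{eq:int}
\E(T)+\int_0^T\bigl(\beta\norm{\dot v}^2+\gamma\norm v^2+r\norm v\bigr)\,dt
\le\E(0).
\end{equation}
In particular $\int_0^{+\infty}\norm v\,dt\le\E(0)/r$, and
$\dot v\in L^2(0,+\infty;\Hc)$ if $\beta>0$.
\end{theorem}

\begin{proof}
Take any solution of (IH) on any interval $[0,T]$. Pairing the equation with
$\dot v$ and using (B2), we get
\[
\norm{\dot v}^2+\frac{d}{dt}\Bigl(\frac\gamma2\norm v^2+\phi(v)\Bigr)
=\ip{q}{\dot v}.
\]
Add $\beta$ times this identity to \eqref{eq:kin}. The right-hand side
becomes $\ip{q}{\dot y}=-\frac{d}{dt}f(y)$, which gives \eqref{eq:energy}.
Then \eqref{eq:int} follows from \eqref{eq:sharp}. It bounds the length of
$x$ by $\E(0)/r$ and the speed by $\sqrt{2\E(0)}$, so
\begin{equation}\label{eq:ball}
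\norm{z(t)}<R:=1+\norm{x_0}+\E(0)/r+\sqrt{2\E(0)}\qquad(0\le t\le T).
\end{equation}

The radius $R$ does not depend on $T$. Let $\Pi$ be the projection of
$\Hc\times\Hc$ onto the closed ball of center $0$ and radius $R$. The force
$F\circ\Pi$ is globally Lipschitz, so (B1) gives a global solution $z$ for
this force, with the stated regularity. If $\norm z$ reached $R$ at a first
time $T$, then $z$ would solve (IH) on $[0,T]$, contrary to \eqref{eq:ball}.
Hence $z$ solves (IH) for all times. Conversely, by \eqref{eq:ball}, every
solution of (IH) solves the truncated problem, and therefore equals $z$.
\end{proof}

\subsection{Convergence to Equilibrium and Finite-Time Stabilization}

The friction force need not be controlled pointwise. Its averages are enough
to identify the limit.

\begin{theorem}\label{thm:limit}
For the solution of \textup{(IH)}, there is $x_\infty\in\Hc$ such that
$x(t)\to x_\infty$, $v(t)\to0$ and $y(t)\to x_\infty$ strongly. Moreover,
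\[
-\nabla f(x_\infty)\in\partial\phi(0),\qquad
\norm{x(t)-x_\infty}\le\int_t^{+\infty}\norm v\,ds .
\]
\end{theorem}

\begin{proof}
By \eqref{eq:energy} and \eqref{eq:sharp}, both $\ip{\xi}{v}$ and $\norm v$
are integrable on $[0,+\infty[$. This gives the limit $x_\infty$ and the tail
estimate. By \eqref{eq:ball}, $v$ and $q$ are bounded, so \eqref{eq:kin}
shows that $\norm v^2$ has an integrable derivative. Thus $\norm v$ has a
limit, which is zero because $\norm v$ is integrable. It follows that
$y(t)\to x_\infty$ and $q(t)\to p:=-\nabla f(x_\infty)$.

Let $w\in\Hc$. Since $\phi\ge0$, the subgradient inequality gives
$\phi(w)\ge\ip{\xi}{w}-\ip{\xi}{v}$. Integrate over $[t,t+1]$ and use
$\xi=q-\gamma v-\dot v$:
\[
\phi(w)\ge\Bigl\langle\int_t^{t+1}(q-\gamma v)\,ds-v(t+1)+v(t),\,w\Bigr\rangle
-\int_t^{t+1}\ip{\xi}{v}\,ds .
\]
The right-hand side tends to $\ip pw$ as $t\to+\infty$. Hence
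$p\in\partial\phi(0)$.
\end{proof}

We state the stopping estimate for an arbitrary force, since it is needed
again in Section~\ref{sec:comp}.

\begin{lemma}\label{lem:stop}
Let $\varepsilon>0$, and let a solution of \eqref{eq:S} satisfy
$q(t)+\varepsilon\B\subseteq\partial\phi(0)$ on $[T_0,T_1]$. Then
\begin{equation}\label{eq:speed}
\frac{d}{dt}\norm v+\gamma\norm v+\varepsilon\le0
\end{equation}
at almost every point of $[T_0,T_1]$ where $v\ne0$. Moreover, $v(T_1)=0$ if
\[
T_1-T_0\ge\tau:=\int_0^{\norm{v(T_0)}}\frac{ds}{\gamma s+\varepsilon},
\]
and in particular if $T_1-T_0\ge\norm{v(T_0)}/\varepsilon$.
\end{lemma}

\begin{proof}
Monotonicity of $\partial\phi$ gives
$\ip{\xi}{v}\ge\sup_{u\in\B}\ip{q+\varepsilon u}{v}
=\ip qv+\varepsilon\norm v$. By \eqref{eq:kin},
\[
\frac12\frac{d}{dt}\norm v^2\le-\gamma\norm v^2-\varepsilon\norm v .
\]
This proves \eqref{eq:speed} and shows that $\norm v$ is nonincreasing. So if
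$v(T_1)\ne0$, then $v$ has no zero in $[T_0,T_1]$. Dividing \eqref{eq:speed}
by $\gamma\norm v+\varepsilon$ and integrating then gives
$T_1-T_0\le\int_{\norm{v(T_1)}}^{\norm{v(T_0)}}(\gamma s+\varepsilon)^{-1}ds
<\tau$.
\end{proof}

The last part of the main theorem follows at once.

\begin{theorem}\label{thm:stop}
Suppose that, for some $T_0\ge0$ and $\varepsilon>0$, the solution of
\textup{(IH)} satisfies $q(t)+\varepsilon\B\subseteq\partial\phi(0)$ for all
$t\ge T_0$. Then \eqref{eq:speed} holds for almost every $t\ge T_0$ with
$v(t)\ne0$, and
\[
\Tstop\le T_0+\frac1\gamma
\log\Bigl(1+\frac{\gamma\norm{v(T_0)}}{\varepsilon}\Bigr),
\]
the last term being read as $\norm{v(T_0)}/\varepsilon$ if $\gamma=0$. Such
$T_0$ and $\varepsilon$ exist whenever
$-\nabla f(x_\infty)\in\interior\partial\phi(0)$.
\end{theorem}

\begin{proof}
The last term equals $\tau$, and Lemma~\ref{lem:stop} applies to every
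$T_1\ge T_0+\tau$. The final assertion holds because
$q(t)\to-\nabla f(x_\infty)$.
\end{proof}

\section{Comparison with Explicit Hessian-Driven Damping}\label{sec:comp}

Consider the reference, implicit and explicit forces
\[
F^0(x,v)=-\nabla f(x),\quad F^I(x,v)=-\nabla f(x+\beta v),\quad
F^E(x,v)=-\nabla f(x)-\beta\nabla^2f(x)v .
\]
For $j\in\{0,I,E\}$, write $z^j=(x^j,v^j)$ for the solution with force $F^j$
starting from $z_0$, and $T^j$ for its stopping time. The next theorem
contains \cite[Theorem~3.8]{Adly}, which assumes in addition that $\gamma>0$,
that $T^0>0$, and that $\nabla^2f$ is bounded below on all of $\Hc$.

\begin{theorem}
Let $f\in C^2(\Hc)$, with $\nabla^2f$ Lipschitz on bounded sets, and suppose
that the limit of $x^0$ satisfies
$-\nabla f(x^0_\infty)\in\interior\partial\phi(0)$. Then there are
$\beta_0,C>0$ such that, for $0\le\beta\le\beta_0$, the three problems have
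unique global solutions, these stop in finite time, and
\begin{align*}
\sup_{t\ge0}\norm{z^I(t)-z^E(t)}+|T^I-T^E|&\le C\beta^2,\\
\sup_{t\ge0}\norm{z^j(t)-z^0(t)}+|T^j-T^0|&\le C\beta\qquad(j=I,E).
\end{align*}
In particular, taking $t$ large, $\norm{x^I(T^I)-x^E(T^E)}\le C\beta^2$.
\end{theorem}

\begin{proof}
By Section~\ref{sec:cont}, $z^0$ is bounded, $T^0$ is finite, and
$z^0=z^*:=(x^0_\infty,0)$ on $[T^0,+\infty[$. Let $\beta\le1$. Compose the
three forces with the projection onto the closed ball of center $0$ and
radius $R=1+\sup_t\norm{z^0(t)}$. We keep the same notation for the truncated
forces and for their solutions given by (B1); $z^0$ is unchanged. These
forces have a common Lipschitz constant $\ell$. By Taylor's formula, the
numbers $\eta_{ij}=\sup\norm{F^i-F^j}$ satisfy
\[
\eta_{ij}\le M\beta\ \text{ for all }i,j,\qquad \eta_{IE}\le M\beta^2 .
\]
Here $\ell$ and $M$ do not depend on $\beta$. Monotonicity of $\partial\phi$
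gives
$\frac{d}{dt}\norm{z^i-z^j}^2\le2(\ell+1)\norm{z^i-z^j}^2+\eta_{ij}^2$. By
Gronwall's lemma, with $K=e^{(\ell+1)(T^0+1)}$,
\begin{equation}\label{eq:gron}
\norm{z^i(t)-z^j(t)}\le K\eta_{ij}\le\rho:=KM\beta\qquad(0\le t\le T^0+1).
\end{equation}
Fix $0<\varepsilon<1$ with $F^0(z^*)+2\varepsilon\B\subseteq\partial\phi(0)$.
Take $\beta$ so small that $\rho\le\varepsilon$ and
$2\ell\rho+M\beta\le\varepsilon$. Then, for each $j$,
\begin{equation}\label{eq:margin}
\norm{z-z^*}\le2\rho\quad\Longrightarrow\quad
F^j(z)+\varepsilon\B\subseteq\partial\phi(0).
\end{equation}

\emph{Trajectories.} On $[T^0,T^0+1]$ we have $\norm{z^j-z^*}\le\rho$, and in
particular $\norm{v^j(T^0)}\le\varepsilon$. Lemma~\ref{lem:stop} gives
$v^j(T^0+1)=0$. By \eqref{eq:margin}, the constant continuation of $z^j$
beyond $T^0+1$ is a solution, so it equals $z^j$ by (B1). Hence
\eqref{eq:gron} holds for all $t\ge0$. It follows that $\norm{z^j}<R$ at all
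times, so $z^j$ solves the untruncated problem. Any other solution of that
problem agrees with $z^j$ until its norm first reaches $R$. It therefore
never reaches $R$, and equals $z^j$.

\emph{Stopping times.} For $t\ge T^i$, the point $z^i(t)=z^i(T^0+1)$ is
within $\rho$ of $z^*$, so $z^j(t)$ is within $2\rho$ of $z^*$. By
\eqref{eq:margin}, Lemma~\ref{lem:stop} applies to $z^j$ from time $T^i$
onward. Since $v^i(T^i)=0$, we obtain
\[
T^j\le T^i+\norm{v^j(T^i)}/\varepsilon\le T^i+K\eta_{ij}/\varepsilon .
\]
Exchanging $i$ and $j$ completes the proof.
\end{proof}

\section{The Proximal Algorithm and Its Finite Convergence}\label{sec:disc}

Suppose now that $\gamma>0$ and that $\nabla f$ is $L$-Lipschitz on $\Hc$.
Given a step $h>0$, write $y_k=x_k+\beta v_k$ and $q_k=-\nabla f(y_k)$. The
algorithm of \cite{Adly} is
\begin{equation}\label{eq:alg}
\frac{v_{k+1}-v_k}{h}+\gamma v_{k+1}+\xi_{k+1}=q_k,\qquad
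\xi_{k+1}\in\partial\phi(v_{k+1}),\qquad x_{k+1}=x_k+hv_{k+1}.
\end{equation}
It determines $v_{k+1}$ by one proximal step. Here we require only
$\phi(v_0)<+\infty$. Let $\E_k$ be the energy at $(x_k,v_k)$. We impose
\begin{equation}\label{eq:step}
Lh\Bigl(\frac1\gamma+\frac{\beta^2}{c}\Bigr)\le2,\qquad\text{where }
c=\beta+\frac{h(1+\beta\gamma)}2 .
\end{equation}
Since $c+\gamma\beta^2=(1+\beta\gamma)(\beta+h/2)$, this is equivalent to
$Lh^2+2(L\beta-\gamma)h\le4\beta\gamma/(1+\beta\gamma)$. It is thus exactly
the step-size condition of \cite[Theorems~4.4 and~4.6]{Adly}.

\begin{theorem}
Under \eqref{eq:step},
$hr\sum_{k\ge1}\norm{v_k}\le h\sum_{k\ge1}\phi(v_k)\le\E_0$, and $x_k$ and
$y_k$ converge to a point $x_\infty$ with
$-\nabla f(x_\infty)\in\partial\phi(0)$. If $\varepsilon>0$ and
$q_k+\varepsilon\B\subseteq\partial\phi(0)$ for all $k\ge k_0$, then
\[
v_{k_0+n}=0\qquad\text{whenever}\qquad
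(1+h\gamma)^n\ge1+\gamma\norm{v_{k_0}}/\varepsilon .
\]
Such $k_0$ and $\varepsilon$ exist if
$-\nabla f(x_\infty)\in\interior\partial\phi(0)$.
\end{theorem}

\begin{proof}
Write $v=v_{k+1}$ and $a=(v_{k+1}-v_k)/h$. Pair \eqref{eq:alg} with
$y_{k+1}-y_k=h(v+\beta a)$. Expansion, convexity of $\phi$ and the Lipschitz
bound on $\nabla f$ give, respectively,
\begin{align*}
\ip{a+\gamma v}{y_{k+1}-y_k}
&=\tfrac{1+\beta\gamma}{2}\bigl(\norm v^2-\norm{v_k}^2\bigr)
+h\bigl(\gamma\norm v^2+c\norm a^2\bigr),\\
\ip{\xi_{k+1}}{y_{k+1}-y_k}&\ge h\phi(v)+\beta\bigl(\phi(v)-\phi(v_k)\bigr),\\
\ip{q_k}{y_{k+1}-y_k}&\le f(y_k)-f(y_{k+1})+\tfrac{Lh^2}{2}\norm{v+\beta a}^2 .
\end{align*}
By the Cauchy--Schwarz inequality,
$\norm{v+\beta a}^2\le(1/\gamma+\beta^2/c)(\gamma\norm v^2+c\norm a^2)$. So
\eqref{eq:step} yields $\E_{k+1}+h\phi(v_{k+1})\le\E_k$. Summing and using
\eqref{eq:sharp} proves the first estimate. Therefore $v_k\to0$, the
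sequences $x_k$ and $y_k$ have a common limit $x_\infty$, and
$\xi_k\to-\nabla f(x_\infty)$ by \eqref{eq:alg}. Passing to the limit in
$\phi(w)\ge\ip{\xi_k}{w-v_k}$ gives the equilibrium condition.

For $k\ge k_0$, pairing \eqref{eq:alg} with $v_{k+1}$ gives, as in
Lemma~\ref{lem:stop},
\[
(1+h\gamma)\norm{v_{k+1}}^2+h\varepsilon\norm{v_{k+1}}
\le\norm{v_k}\,\norm{v_{k+1}} .
\]
If $v_{k+1}\ne0$, then $v_k\ne0$ and
$(1+h\gamma)(\gamma\norm{v_{k+1}}+\varepsilon)\le\gamma\norm{v_k}+\varepsilon$.
Hence $v_{k_0+n}\ne0$ forces
$(1+h\gamma)^n\varepsilon<\gamma\norm{v_{k_0}}+\varepsilon$. The last
assertion follows from $q_k\to-\nabla f(x_\infty)$.
\end{proof}

\section{Conclusion}

Given Adly's energy, the main theorem of \cite{Adly} needs only one
truncation, the kinetic energy balance and a time average. Viscous damping is
not required, either there or in the comparison with the explicit model. We
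have not revisited the remaining results of \cite{Adly}, such as the
sharpness of the order $\beta^2$, the limit $h\downarrow0$ and quadratic
stability. Our argument does not decide whether the trajectory stops when the
limiting force lies on the boundary of $\partial\phi(0)$. For $\beta=0$ in
finite dimensions, that case is studied by Cabot \cite{Cabot}.

\end{document}
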